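# Policy Switching with a Common Random Seed

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, up to logarithmic factors, how many sample paths per decision policy switching must simulate to lose at most $\epsilon$ against the best of $K$ heuristic policies in a Markov decision process with effective horizon $H$. If the decisions are computed independently, the answer is $KH^4/\epsilon^2$. If they may read a common random seed, which carries no information about the process or its past, the answer drops to $(K+H)H^2/\epsilon^2$. If the seeded policy must also be stationary, it is $(K+\min\{K,H\}H^2)H^2/\epsilon^2$.

## 1. INTRODUCTION

Let $M$ be a Markov decision process (MDP) with finite state set $X$, finite action set $A$, costs $C(x,a)\in[0,1]$, transition probabilities $P^a_{xy}$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$, and write $V^\mu(x)$ for the expected discounted cost of a policy $\mu$ from $x$. We are given stationary heuristic policies $\Delta=\{\pi_1,\dots,\pi_K\}$, $K\ge2$, and write $V^j=V^{\pi_j}$ and $V_\Delta=\min_jV^j$.

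Policy switching [4] applies at each state the action of the heuristic that is best there. If the action $\pi_{J_t}(x_t)$ is applied at time $t$, the Bellman equations of the heuristics give

$$V^\mu(x)=E\Big[V^{J_0}(x)+\sum_{t\ge1}\gamma^t\big(V^{J_t}(x_t)-V^{J_{t-1}}(x_t)\big)\Big].\tag{1}$$

Hence exact policy switching has value at most $V_\Delta$. Chang [3] analyzes this method, and its one-step lookahead relative, parallel rollout, with simulated values. He closes by suggesting on-line use, with simulation at the current state only. We ask how much simulation one decision needs, and whether separate decisions gain anything from sharing randomness.

A *rule with budget $N$* is called with a time $t$ and a state $x$. It simulates at most $N$ independent sample paths from $x$, under adaptively chosen heuristics, and observes their cumulative discounted costs. It then returns an index $J$, and $\pi_J(x)$ is applied. The rule may randomize, does not know $P$ or $C$, and retains nothing between calls.

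The rule is *seeded* if all calls read a random object $\omega$, drawn once and independent of the system and the simulator. It is *stationary* if it ignores $t$. For each $\omega$, a rule defines a randomized Markov policy $\mu_\omega$. We call the rule *$\epsilon$-improving* if

$$E\,V^{\mu_\omega}(x)\le V_\Delta(x)+\epsilon$$

for every $M$, $\Delta$ and $x$ with the given $\gamma$ and $K$.

By (1), choosing a heuristic that is on average within $\eta$ of the best loses at most $\eta H$. Comparing means of $n$ paths per heuristic gives $\eta\le H\sqrt{2\log(2K)/n}$, so a budget $O(KH^4\log K/\epsilon^2)$ suffices. The later guarantees known to us have the same factor $H$. Generalized policy improvement loses at most $2\delta H$ with value errors $\delta$ [2, Theorem 1]. For max-following, which is policy switching under another name [5], the tolerance in [10] is $\Theta(\epsilon/H)$.

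We prove that the least budget of an $\epsilon$-improving rule, in units of $H^2/\epsilon^2$ and up to logarithmic factors, is as follows.

| Rule | Budget |
|---|---|
| seeded | $K+H$ |
| seeded and stationary | $K+\min\{K,H\}H^2$ |
| unseeded, stationary or not | $KH^2$ |

The first two rows are the main results. The third shows that adaptive allocation of simulations, as in [7] [9], cannot give the saving by itself. For $K\ge H$ a seed saves a factor $H^2$, and a decision then costs about as much as finding one $\epsilon$-best heuristic at one state.

Our method adds a slowly varying random signal, a *dither*, to the values. The closest idea is the random-walk perturbation of Devroye, Lugosi and Neu [6], who show that near ties among experts are rare when the losses are fixed in advance. Here the state reacts to the perturbed decisions and can produce near ties repeatedly. We show instead that fresh dither pays for the mistakes made at near ties, and that few heuristics can take part in any one tie. Common seeds are standard in local computation [13] and replicable learning [11], and non-stationary policies improve the error bounds of approximate value and policy iteration [14].

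## 2. SEEDED COMPUTATION

Let $G$, with or without indices, denote independent standard Gumbel variables shifted to have mean zero. For $|s|\le1/2$,

$$\log Ee^{sG}=\sum_{k\ge2}\zeta(k)s^k/k\le2s^2.\tag{2}$$

For constants $w_j$, the variable $\max_j(w_j+G^j)$ has the law of $\log\sum_je^{w_j}+G$, and the maximum is attained at $i$ with probability $e^{w_i}/\sum_je^{w_j}$. Fix $\epsilon,p\in(0,1)$ and put

$$L=\log\frac{16KH^3}{\epsilon p}.$$

### 2.1 Time-Dependent Policy Switching

*The dither.* The seed is $(G^j_t)$, $t\in\mathbb Z$, $1\le j\le K$. Given a tolerance $\eta>0$, let $\tau=2\eta$ and

$$\theta^j_t=\tau\sum_{k\ge0}\gamma^kG^j_{t-k}=\gamma\theta^j_{t-1}+\tau G^j_t .$$

The *score* of $j$ at $(t,x)$ is $S^j_t(x)=V^j(x)-\theta^j_t$. The *leader* is the index with the smallest score. The *gap* of $j$ is its score minus that of the leader.

*The rule.* We use successive elimination [9]. A *stage of radius $r$* simulates $\lceil16H^2L/r^2\rceil$ new paths for each remaining index and estimates its score from their mean. It discards the indices whose estimate exceeds the smallest estimate by more than $r/2$. By Hoeffding's inequality, all errors are at most $r/4$ except with probability $2Ke^{-2L}\le2e^{-L}$. In that case the leader, if present, survives, and every survivor has gap at most $r$.

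Set

$$\eta=\frac{\epsilon}{68(\sqrt{HL}+L)},\qquad r_k=\frac{2^k\eta}{\sqrt L},\qquad k^*=\lfloor\log_4H\rfloor .$$

Starting with all $K$ indices, run stages of radii $r_{k^*},\dots,r_1,r_0$ and return any survivor. If more than $9\cdot4^kL$ indices survive the stage of radius $r_k$, stop at once and return 1.

**Theorem 1.** This rule has budget $O\big((KL^4+HL^6)H^2/\epsilon^2\big)$ and is $\epsilon$-improving. Moreover, for each $M$, $\Delta$ and $x$, with probability at least $1-p$ over the seed,

$$V^{\mu_\omega}(x)\le V_\Delta(x)+\epsilon .$$

The proof rests on two lemmas. Realize the transitions as $x_{t+1}=\psi(x_t,a_t,\xi_t)$ with independent noises $\xi_t$. A *selection process* has $x_0=x$ and $a_t=\pi_{J_t}(x_t)$, where $J_t$ is any function of $M,t,x_t,\theta_t$ and fresh randomness. Its *loss* $Z$ is its expected discounted cost given the seed, minus $V_\Delta(x)$.

**Lemma 2.1.** Let $\eta>0$ be arbitrary, and suppose that $J_t$ always has gap at most $\eta$. Then $EZ\le34\eta(\sqrt{H\log K}+\log K)$, and for every $\ell>0$,

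$$\Pr\big\{Z>34\eta(\sqrt{H\ell}+\ell)\big\}\le Ke^{-\ell}.$$

**Proof:** Define

$$\Phi_t(y)=\min_j\big(V^j(y)-\gamma\theta^j_{t-1}\big),\qquad Y_t=S^{J_t}_t(x_t)-\Phi_t(x_t).$$

Condition on the history up to $x_t$ and on $(G_s)_{s<t}$. These are independent of $G_t$. Let $i$ attain $\Phi_t(x_t)$, and let $q$ be the conditional probability that $i$ is the leader. The Gumbel identities give

$$\min_jS^j_t(x_t)-\Phi_t(x_t)=\tau\log q-\tau\Gamma,$$

where $\Gamma$ has the law of $G$. Let $I$ be the indicator that some index other than $i$ has score at most $S^i_t(x_t)+\eta$. Since $\eta/\tau=1/2$,

$$EI=\frac{1-q}{1-q+qe^{-1/2}}\le2(1-q)\le-2\log q .$$

If $I=0$, then $J_t$ is the leader. Therefore

$$Y_t\le\tau\log q-\tau\Gamma+\eta I\le-\tau\Gamma+\eta(I-EI).$$

The right side has conditional mean zero, which is why the errors do not accumulate. The Cauchy–Schwarz inequality, (2) and Hoeffding's lemma give, conditionally,

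$$Ee^{sY_t}\le e^{5s^2\tau^2},\qquad0\le s\tau\le1/4.\tag{3}$$

Next let $Q_t(y,a)=C(y,a)+\gamma\sum_{y'}P^a_{yy'}\Phi_{t+1}(y')$. Because $\Phi_{t+1}\le V^{J_t}-\gamma\theta^{J_t}_t$,

$$Q_t(x_t,a_t)\le V^{J_t}(x_t)-\gamma^2\theta^{J_t}_t\le\Phi_t(x_t)+Y_t+(1-\gamma^2)\max_j\theta^j_t.\tag{4}$$

Multiply by $\gamma^t$, take expectations given $\omega$, and sum. Almost surely $\gamma^t\Phi_t\to0$. If $j^*$ attains $V_\Delta(x)$, we obtain $Z\le Z_1+Z_2+Z_3$, where

$$Z_1=-\gamma\theta^{j^*}_{-1},\qquad Z_2=E\Big[\sum_{t\ge0}\gamma^tY_t\,\Big|\,\omega\Big],\qquad Z_3=(1-\gamma^2)\sum_{t\ge0}\gamma^t\max_j\theta^j_t.$$

Let $0<s\le1/(12\tau)$. By (2), $Ee^{s'\theta^j_t}\le e^{2s'^2\tau^2H}$ for $|s'|\tau\le1/2$, so $Ee^{3sZ_1}\le e^{18s^2\tau^2H}$. Jensen's inequality, repeated use of (3) and Fatou's lemma give $Ee^{3sZ_2}\le e^{45s^2\tau^2H}$. Jensen's inequality with the weights $(1-\gamma)\gamma^t$ gives $Ee^{3sZ_3}\le Ke^{72s^2\tau^2H}$. By convexity,

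$$Ee^{sZ}\le Ke^{72s^2\tau^2H}.$$

For $s=\min\{1,\sqrt{2\ell/H}\}/(12\tau)$ we have $72s\tau^2H+\ell/s\le34\eta(\sqrt{H\ell}+\ell)$. Markov's inequality gives the tail bound. Jensen's inequality with $\ell=\log K$ gives the bound on the mean. ∎

**Lemma 2.2.** Let $W^j=u^j+\sum_{k=1}^m\beta_kG^j_k$ for $1\le j\le K$, with constants $u^j$ and $\beta_k>0$. Put $\beta=(\sum_k\beta_k^2)^{1/2}$. For $\Lambda\ge1$, the probability that more than $9\Lambda$ of the $W^j$ lie within $\beta/\sqrt L$ of their maximum is at most $2e^{-\Lambda}$.

**Proof:** For $a\ge0$, the likelihood ratio of $G+a$ with respect to $G$, evaluated at $G$, is $\exp(a-(e^a-1)\chi)$ with $\chi$ standard exponential. Its $L$-th moment is

$$\frac{e^{La}}{1+L(e^a-1)}\le\frac{e^{La}}{1+La}\le e^{L^2a^2/2}.$$

Let $r=\beta/\sqrt L$. Shifting each $G^j_k$ by $a_k=r\beta_k/\beta^2$ shifts $W^j$ by $r$, and $\sum_ka_k^2=1/L$. Hölder's inequality, used as in [12], gives

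$$\Pr\{W^j>z-r\}\le e^{1/2}\Pr\{W^j>z\}^{1-1/L}.$$

We may assume $K>\Lambda$. Choose $z$ with $\sum_j\Pr\{W^j>z\}=\Lambda$, so that $\Pr\{\max_jW^j\le z\}\le e^{-\Lambda}$. The number of $j$ with $W^j>z-r$ is a sum of independent indicators. By concavity its mean is at most $e^{1/2}K^{1/L}\Lambda^{1-1/L}\le e^{3/2}\Lambda$. By Chernoff's bound it exceeds $9\Lambda$ with probability at most $\exp((e-1)e^{3/2}\Lambda-9\Lambda)\le e^{-\Lambda}$. ∎

**Proof of Theorem 1:** We first claim that in any selection process, for every $t\ge0$ and every integer $1\le m\le H$,

$$\Pr\big\{\text{more than }9mL\text{ indices have gap}\le\eta\sqrt{m/L}\text{ at }(t,x_t)\big\}\le2e^{-L}.\tag{5}$$

The state $x_t$ depends on the dither, so we take a union bound over recent decisions, as in description-length arguments [8]. Let $t_0=\max\{0,t-m+1\}$. Condition on $x_{t_0}$, on $(G_s)_{s\le t-m}$ and on all $\xi_s$. This leaves the law of $G_{t-m+1},\dots,G_t$ unchanged. It also confines $x_t$ to a fixed list of at most $K^{m-1}$ states, one for each value of $(J_{t_0},\dots,J_{t-1})$.

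At each listed state the negated scores have the form in Lemma 2.2. Since $\gamma^k\ge1-k/H$,

$$\beta^2=\tau^2\sum_{k<m}\gamma^{2k}\ge\frac{\tau^2}m\Big(\sum_{k<m}\gamma^k\Big)^2\ge\frac{\tau^2m}4=\eta^2m.$$

With $\Lambda=mL$, the probability in (5) is at most $2K^{m-1}e^{-mL}\le2e^{-L}$.

Now consider the *repaired* process. It calls the rule, but substitutes the leader whenever the returned index has gap greater than $\eta$. By (5) with $m=4^k$ and the accuracy of the stages, a substitution occurs at any given time with probability at most $4(k^*+1)e^{-L}\le4He^{-L}$.

Couple the actual and repaired processes until the first substitution. If it occurs at time $t$, their costs differ by at most $\gamma^tH$. The actual loss is thus at most $Z+Z'$, where $Z$ is the loss of the repaired process, $Z'\ge0$ and

$$EZ'\le4H^3e^{-L}\le\epsilon p/4 .$$

Lemma 2.1 gives $EZ\le\epsilon/2$ and $\Pr\{Z>\epsilon/2\}\le p/2$. Markov's inequality gives $\Pr\{Z'>\epsilon/2\}\le p/2$. Both performance claims follow.

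The stage of radius $r_k$ uses at most $17H^2L^2/(4^k\eta^2)$ paths per index. Since $4^{k^*}>H/4$, the first stage uses at most $68KHL^2/\eta^2$ paths. Each of the $k^*\le L$ later stages has at most $9\cdot4^{k+1}L$ indices, so it uses at most $612H^2L^3/\eta^2$ paths. Finally, $\eta^{-2}=O(HL^2/\epsilon^2)$. ∎

Lemma 2.1 also applies to precomputed tables, such as the Monte Carlo and TD($\lambda$) iterates of [3].

**Corollary 2.1.** Let $\hat V^j$ be fixed functions with $|\hat V^j-V^j|\le\delta$, and take $\eta=2\delta$. Consider the Markov policy that applies $\pi_J(x)$ at $(t,x)$, where $J$ minimizes $\hat V^j(x)-\theta^j_t$. From every state its expected loss is at most

$$68\,\delta\big(\sqrt{H\log K}+\log K\big).$$

The same bound holds for the following parallel rollout version. Form $\hat Q_t$ like $Q_t$, with $\hat V^j$ in place of $V^j$, and replace $\pi_J(x)$ by a minimizer of $\hat Q_t(x,\cdot)$ whenever this lowers $\hat Q_t$ by at least $2\delta$.

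**Proof:** The gap of $J$ is at most $2\delta$. Since $|\hat Q_t-Q_t|\le\delta$, a replacement does not increase $Q_t$, so (4) remains valid. ∎

### 2.2 Stationary Policy Switching

For a stationary rule we freeze the dither at $\theta^j=\tau G^j$, now with $\tau=\epsilon/(4L)$. Let $m=\lceil HL\rceil$. Run a stage of radius $\tau/\sqrt L$, and return 1 if more than $9mL$ indices survive. Otherwise run a stage of radius $\epsilon/(4H)$ and return any survivor.

**Theorem 2.** This stationary rule has both performance guarantees of Theorem 1, with budget

$$O\big((KL^4+\min\{K,H\}H^2L^3)H^2/\epsilon^2\big).$$

**Proof:** The two stages have $K$ and at most $\min\{K,9mL\}$ indices, which gives the budget. Repair the process as before, so that all gaps are at most $\epsilon/(4H)$. With $\Phi=\min_j(V^j-\theta^j)$,

$$C(x_t,a_t)+\gamma\sum_yP^{a_t}_{x_ty}\Phi(y)\le\Phi(x_t)+\frac{\epsilon}{4H}+(1-\gamma)\max_j\theta^j .$$

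Summing gives $Z\le\epsilon/4+\max_j\theta^j-\theta^{j^*}$. Hence $EZ\le\epsilon/4+\tau\log K\le\epsilon/2$. A difference of two independent Gumbel variables is logistic, so $\Pr\{Z>\epsilon/2\}\le Ke^{-L}\le p/2$.

Given the noises $\xi_s$, the state at a time $t<m$ lies in a list of at most $K^{m-1}$ states that does not depend on the seed. Lemma 2.2 with $\beta=\tau$ and $\Lambda=mL$, together with the accuracy of the two stages, bounds the probability of a substitution at time $t$ by $6e^{-L}$. A first substitution at a time $t\ge m$ costs at most $\gamma^mH\le He^{-L}$. Thus $EZ'\le7H^2e^{-L}\le\epsilon p/4$, and we conclude as in Theorem 1. ∎

### 2.3 Lower Bounds

**Theorem 3.** There are absolute constants $c_0,H_0>0$ such that, for $K\ge2$, $H\ge H_0$ and $\epsilon\le1/2000$, the budget of every $\epsilon$-improving rule satisfies:

(a) $N\ge c_0(K+H)H^2/\epsilon^2$;

(b) $N\ge c_0\min\{K,H\}H^4/(\epsilon^2\log^3H)$ if the rule is stationary;

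(c) $N\ge c_0KH^4/\epsilon^2$ if the rule is unseeded.

We reduce all three statements to a game. At each time $t\ge0$ an adversary chooses a *point* $u_t\in[-\frac1{4H},\frac1{4H}]^K$. It may use $J_0,\dots,J_{t-1}$ and its own randomness, but does not see the seed. A memoryless *selector* makes at most $N$ tosses of $K$ coins with head probabilities $\frac12+u^j_t$, and returns $J_t$.

Put $\rho=\gamma^3$ and $T=1/(1-\rho)\in[H/3,H]$. The adversary's payoff up to time $n$ and its overall payoff are

$$D_n=u_0^{J_0}-\min_ju_0^j+\sum_{t=1}^n\big(u_t^{J_t}-u_t^{J_{t-1}}\big),\qquad D=\frac1T\sum_{n\ge0}\rho^nED_n .$$

Thus the term for time $t$ has weight $\rho^t$ in $D$. Let $b=4\epsilon/H$.

**Lemma 2.3.** For $H\ge2$, an $\epsilon$-improving rule with budget $N$ yields a selector with $D\le b$ against every adversary. The selector is stationary if the rule is, and unseeded if the rule is.

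**Proof:** By averaging, it suffices to treat a deterministic adversary $u(h)$, where $h$ is the sequence of earlier indices. Let $A=\{1,\dots,K\}$ and $\pi_j\equiv j$. The *live* states are the sequences $h$ of length at most $n_0$. For $h$ of length $n_0$, set $u(h)=0$ and $hj=h$.

There are three more states. *Good* and *bad* are absorbing. *Waiting* moves to bad with probability $1-\gamma$ and otherwise stays. The cost is 1 at bad and 0 elsewhere. With $q=\frac12+u^j(h)$ and $q'=\frac12+u^j(hj)$, action $j$ at $h$ has the following transitions.

| Next state | $hj$ | bad | waiting | good |
|---|---|---|---|---|
| Probability | $\gamma^2$ | $(1-\gamma)q$ | $\gamma q-\gamma^2q'$ | $1-q-\gamma^2(1-q')$ |

These sum to one, and are nonnegative because $|u^j|\le1/(4H)$. By induction on $s$, policy $\pi_j$ started at $h$ first reaches bad at step $s$ with probability $q(1-\gamma)\gamma^{s-1}$. A path cost is therefore a coin of bias $q$ times an independent variable whose law depends only on $\gamma$. In particular $V^j(h)=\kappa q$, where $\kappa=\gamma H/(1+\gamma)\ge H/3$.

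The process is live at time $t$ with probability $\gamma^{2t}$, whatever the decisions. At the other states all heuristics have the same value. By (1), the expected loss from the empty sequence is $\kappa$ times the weighted payoff of the rule's decisions, with the terms $t\ge n_0$ omitted.

Add isolated states and permute the names of all states uniformly at random. The names met along the live trajectory before time $n_0$ form a sample without replacement. They can be coupled with independent uniform names except with probability $n_0^2/|X|$. Let the selector call the rule with a fresh uniform name, converting its tosses into path costs. Choose $n_0$ and then $|X|$ so large, independently of the adversary, that truncation and coupling change $D$ by at most $\epsilon/H$. Then $D\le\epsilon/\kappa+\epsilon/H\le b$. ∎

**Proof of Theorem 3:** Fix the seed and the time. Let $F(u)$ be the law of the selector's output at $u$, and $N_j$ the expected number of tosses of coin $j$ there. The chain rule for relative entropy and Pinsker's inequality give, as in [1],

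$$\|F(u)-F(u')\|_{\rm TV}\le2\Big(\sum_jN_j(u^j-u'^j)^2\Big)^{1/2}\le2\sqrt N\|u-u'\|_\infty.\tag{6}$$

Write $e_i$ for the unit vectors. For a set $\mathcal I$ of $m\ge2$ indices, it follows that

$$\frac1m\sum_{i\in\mathcal I}F^i(u-ce_i)\le\frac1m+2c\sqrt{N/m}\le\frac34\qquad\text{if }N\le\frac m{64c^2}.\tag{7}$$

Put $B=32b$. All points below have coordinates in $[-3B,3B]$, and $3B\le1/(4H)$.

*Part (a).* Take $u_0=-5b\,e_i$ with $i$ uniform, and $u_t=0$ afterwards. If $N\le K/(1600b^2)$, then (7) gives $D\ge5b/4$, a contradiction. Hence $N=\Omega(KH^2/\epsilon^2)$.

For the second term, let $f_t(z)=F^1_t(ze_1)$, which depends on the seed. Call $t$ *regular* if $f_t(B)\le\frac12\le f_t(-B)$. For a constant point $u$ we have $D_n=u^{J_n}-\min_ju^j\ge0$. The constant adversaries $\pm Be_1$ therefore give

$$\sum_{t\ge0}\rho^t\Pr\{t\text{ is not regular}\}\le4bT/B=T/8,$$

so $\sum_{t\ge1}\rho^t\Pr\{t\text{ is regular}\}\ge T/4$.

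Let $c=33b/\sqrt T\le B$ and suppose $N\le1/(256c^2)$. Draw $z$ uniformly from $[-2B,2B]$, and play $u_0=ze_1$ and $u_t=ze_1-ce_{J_{t-1}}$. Then

$$D\ge c\sum_{t\ge1}\rho^t\Pr\{J_t\ne J_{t-1}\}.$$

If $t$ is regular, continuity gives $z^*\in[-B,B]$ with $f_t(z^*)=1/2$. No output has probability above $1/2$ at $z^*e_1$. Given the seed, $|z-z^*|\le c$ with probability $c/(2B)$. In that case (6) shows that $J_t\ne J_{t-1}$ with conditional probability at least $1/4$. Thus $D\ge c^2T/(32B)>b$, a contradiction. Hence $N=\Omega(T/b^2)=\Omega(H^3/\epsilon^2)$.

*Part (b).* The adversary uses a descending auction to find thresholds for many indices cheaply, and then ties those indices. Put

$$\ell=\lceil200\log T\rceil,\quad R=\Big\lfloor\frac T{6\ell}\Big\rfloor,\quad m=\Big\lfloor\min\Big\{\frac{K+3}2,\frac R{32}\Big\}\Big\rfloor,\quad d=\frac{600B}R,\quad c=12d .$$

For large $H_0$ we have $m\ge2$ and $c\le B$. Suppose $N\le m/(64c^2)$.

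Call $u^j$ the *price* of $j$. Showing one point several times in a row pays the price of the last output minus the price, at that point, of the output preceding the series. For $U\subseteq\{2,\dots,K\}$, let $[U,z]$ be the point with price 0 at index 1, price $z$ on $U$ and price $2B$ elsewhere. Let $O=[\{2,\dots,K\},B]$.

To *wait* for a set of indices is to repeat a point until the output is in that set. To *probe* $[U,z]$ is to show it $\ell$ times, note which of the three classes $\{1\}$, $U$ and the rest occurred most often, and then wait for that class.

The adversary first waits for 1 at $O$. It maintains a level $z$, a set $U$ of unmarked indices, and an *exit point* at which all of $U$ has price $z+d$. Initially $z=B-d$, $U=\{2,\dots,K\}$, the exit point is $O$, and index 1 is marked with $z_1=0$.

Play proceeds in rounds, each starting from output 1 and returning to it. If a probe or a single showing ends at an index priced $2B$, the round is closed by waiting for 1 at $O$. There are three kinds of round.

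1. *Fewer than $m$ indices are marked and $z>-2B$.* Probe $[U,z]$.
   - If the probe ends at 1, make this point the exit point and lower $z$ by $d$. The payoff is 0.
   - If it ends at $j\in U$, probe $[\{j\},z-d]$. If that ends at 1, the payoff is $d$. If it ends at $j$, mark $j$, set $z_j=z$, record the current exit point for $j$, and wait for 1 there. The payoff is then $-d$.
   - If either probe ends at price $2B$, the payoff is at least $B$.

2. *Fewer than $m$ indices are marked and $z\le-2B$.* Choose $j\in U$ uniformly and show $[\{j\},-B]$ once. If the output is $j$, wait for 1 at the exit point, for a payoff of at least $B-d$. Otherwise the payoff is nonnegative.

3. *There are $m$ marked indices.* Let $v$ have price $z_j$ at each marked $j$ and $2B$ elsewhere. Choose a marked $i$ uniformly. Unless $i=1$, wait for $i$ at $[\{i\},z_i-d]$. Show $v-ce_i$ once, with output $j$. If $j\ne1$ is marked, wait for 1 at its recorded exit point. In every case the payoff is at least $c\mathbf 1\{j\ne i\}-2d$. By (7), its conditional mean is at least $d$.

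A wait that does not close a round is for a set already observed at the same point, so it ends almost surely. If a closing wait never ends, we still assign the round the payoff above. A round uses at most three points, with prices in $[-3B,2B]$. Its partial payoffs therefore differ from the assigned payoff by at most $30B$.

Call the seed *good* if $F^1(O)\ge1/4$ and the average of $F^j([\{j\},-B])$ over $j\ne1$ is at least $3/4$. Adversaries that show one point and then zero give

$$E[1-F^1(O)]\le b/B,\qquad E[1-F^j([\{j\},-B])]\le b/B .$$

By Markov's inequality, the seed is good with probability at least $5/6$. In a round of the second kind $|U|\ge(K-1)/2$, so for a good seed its mean payoff is at least $(B-d)/2\ge d$.

Add a bonus $2d$ to each round that lowers $z$ or marks an index. The bonuses total at most $2d(3B/d+m)$. With them, every round has nonnegative mean payoff given the seed and the past, and mean at least $d$ if the seed is good. Let $R_n$ count the rounds begun by time $n$. Whether a round is counted is known when it begins, so

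$$ED_n\ge d\,E[R_n\mathbf 1\{\text{good seed}\}]-2md-36B.\tag{8}$$

A probe selects a given class of probability below $1/4$ with probability at most $e^{-\ell/72}\le T^{-2}$. A wait for a set of probability at least $1/4$ exceeds $\ell$ steps with probability at most $(3/4)^\ell\le T^{-2}$. For a good seed, outside these events, the initial wait takes at most $\ell$ steps and each round at most $5\ell$. A union bound over the first $R$ rounds shows that, with probability at least $1/2$, the seed is good and $R_n\ge R$ for all $n\ge T$.

The times $n\ge T$ have total weight $\rho^{\lceil T\rceil}\ge1/4$ in $D$. By (8),

$$D\ge dR/8-2md-36B\ge dR/16-36B>b,$$

a contradiction. Hence $N>m/(64c^2)=\Omega(mR^2/b^2)$, which proves (b).

*Part (c).* Let $c=10b/T$ and suppose $N\le K/(64c^2)$. Play $u_0=v_0$ and $u_t=v_t-ce_{J_{t-1}}$, with deterministic $v_t\in[0,cT]^K$ chosen in turn as follows. Without a seed, $(J_t)$ is a Markov chain. Once $v_0,\dots,v_{t-1}$ are fixed, the law $\nu_t$ of $J_t$ is continuous in $v_t$.

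Let $\bar\nu$ be the uniform law. By Brouwer's theorem, we can choose $v_t$ equal to the projection of $v_t+\nu_t-\bar\nu$ onto $[0,cT]^K$. Then $v_t^j=cT$ where $\nu^j_t>1/K$, and $v^j_t=0$ where $\nu^j_t<1/K$. With $d_t=\|\nu_t-\bar\nu\|_{\rm TV}$,

$$\langle v_t,\nu_t-\bar\nu\rangle=cTd_t,\qquad\langle v_t,\nu_{t-1}-\bar\nu\rangle\le cTd_{t-1}.$$

By (7), $\Pr\{J_t\ne J_{t-1}\}\ge\frac14-d_{t-1}$. Therefore

$$D\ge cTd_0+\sum_{t\ge1}\rho^t\Big(cT(d_t-d_{t-1})+c\big(\tfrac14-d_{t-1}\big)\Big)=\frac{c(T-1)}4+c(1-\rho)\sum_{t\ge0}\rho^td_t>b .$$

This contradiction gives $N=\Omega(KT^2/b^2)=\Omega(KH^4/\epsilon^2)$. ∎

## 3. CONCLUDING REMARKS

The budgets in Theorems 1 and 2 hold at every call and do not depend on $|X|$ or $|A|$. Replacing $p$ by $p/|X|$ makes one draw of the seed good for all initial states at once, with probability at least $1-p$. As in [3], infinite sample paths are an idealization. Cutting them after $O(HL)$ steps gives a bias below $r/8$ in every stage, which is absorbed by quadrupling the number of paths.

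A controller with memory could meet the same benchmark by selecting one heuristic at time zero and never switching. That is not a feedback law, since its action at a state depends on where the system started. The results here concern Markov policies, whose actions can be requested at any states, in any order, by machines that share only the seed. When $K\ge H$, one such request costs no more than that single selection, up to logarithmic factors.

The guarantees are relative to the best heuristic at the initial state, as in [3], and not to exact policy switching. The lower bounds concern rules that observe path costs from the current state, and do not cover richer access to a simulator. We have not optimized the constants or the logarithmic factors.
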